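\documentclass[a4paper,11pt]{article}
\usepackage[left=3cm,right=3cm,top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Search}{\mathsf{Search}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title{Hiding and exploration in networks\\ with an arbitrary linking budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game of Bloch, Dutta and Dziubi\'nski, a hider builds a connected undirected network on $n$ nodes and places an object in it. A seeker, who does not see the network, looks for the object by expanding search from a source. The game has been solved for trees, and an upper bound is known for networks with one cycle. We study arbitrary linking budgets. Our main result is a single randomized strategy that, in every connected network, finds an object at distance at most $d$ from the source within $0.92n+d/4$ expected steps. Hence no number of links lets the hider force a nearly exhaustive search for a nearby object. Without a budget the hider can force $(2/3-o(1))n$ steps when $d\to\infty$ and $d=o(n)$. The exact constant remains open. We also determine when extra links start to pay. With $n-1+k$ links and a distance limit $4\le d=o(n)$, the value is $(1/2+o(1))n$ if and only if $kd=o(n)$. With one cycle the value is $n/2+O(d^2)$, which answers a question of Bloch, Dutta and Dziubi\'nski.
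\end{abstract}

\section{Introduction}

An intruder who has broken into one machine of a corporate network usually has no map of it. He learns which machines are adjacent to those he controls, takes over one of them, and repeats until he reaches the data he came for. Each takeover costs time and risks detection. An investigator working through the contacts of a covert organization is in a similar position. In both cases the owner of the network decides how it is wired, and would like to know how much protection the wiring can buy.

\citet{BDD} turned this question into a game. A hider builds a network on $n$ nodes with a limited number of links and hides an object in it, preferably close to the source. A seeker uncovers the network one node at a time. If the budget allows only trees, an object at distance $d$ can be protected for $(n+d-1)/2$ expected steps and no longer. For one cycle, Bloch et al.\ give the upper bound $9n/16+C(d)$ and ask whether $n/2+C(d)$ is possible. They single out the game without a budget as the most interesting open problem.

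The first thing to decide about that game is whether links can make the search nearly exhaustive. There is reason to think that they can. A decoy with many links has many chances to be visited, while the object may have a single thin route leading to it. Indeed, one decoy of degree $\Delta$ can be placed so that every seeker visits it before the object with probability close to $1-2^{-\Delta}$ or more \citep{Pet}. If most nodes could be made into such decoys at once, the hider would obtain $(1-o(1))n$ steps. We show that this is impossible.

\subsection{Our contribution}

Our main result, Theorem~\ref{th:main}, gives a seeking strategy that in every connected network finds an object at distance $\ell$ from the source within
\[
\min\bigl\{\,0.92\,n+\ell/4,\ \ \ell+0.99\,(n-1-\ell)\,\bigr\}
\]
expected steps. Thus a constant fraction of the nodes off a shortest path to the object stays unvisited in expectation, whatever the density of the network and whatever the distance. The strategy uses no information about the hider's budget, his benefit function or $\ell$. It therefore bounds the search time in every Nash equilibrium. For benefit functions that decrease slowly enough, it also yields an exact equilibrium of the game without a budget (Corollary~\ref{cor:nash}).

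The idea is to sacrifice a random set of nodes, visiting each of them as soon as it is seen. These visits show which links are redundant, and they allow the seeker to run a depth first search on a reduced network without visiting its other nodes in advance. The key step, Lemma~\ref{lem:sparse}, shows that the mean degree of those other nodes, suitably averaged over the sampling rate, is at most $5/2$ for every network.

We then study the zero-sum game in which the object must lie within distance $d$ and the hider has $n-1+k$ links. Theorem~\ref{th:budget} implies that, for $4\le d=o(n)$, the value is $(1/2+o(1))n$ exactly when $kd=o(n)$. Below this threshold the best tree is still asymptotically optimal. With $n/d$ extra links the hider can force $(2/3-o(1))n$ steps, provided $d\to\infty$ and $d=o(n)$. Finally, Theorem~\ref{th:one} shows that the value with one cycle is at most $n/2+400d^2$, so the question of Bloch et al.\ has a positive answer.

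We do not determine the leading constant of the zero-sum game without a budget. For $d\to\infty$ and $d=o(n)$, our results place it between $2/3$ and $0.92$.

\subsection{Related literature}

Search games with an immobile hider are surveyed by \citet{AG}. Expanding search is due to \citet{AL}, who assume that the seeker knows the network. In our setting such a seeker could run a randomized depth first search on a shortest path tree, so extra links would be worthless to the hider. Games on unknown networks go back to \citet{And} and \citet{GA}. There the seeker pays for the distance he walks, and the guarantee is the total length of the links. Work on treasure hunting \citep{BDLP} and on online exploration \citep{BCZ} also charges for distance walked, and does not address the fraction of nodes left unvisited.

Apart from \citet{BDD}, the closest papers concern the order in which a randomized depth first search meets two given nodes. \citet{GP} show that in a graph of maximum degree three, searched from a leaf, each of two other leaves is found first with probability $1/2$. They suggest splitting nodes of higher degree. \citet{Pet} splits every node into a path and proves that a target is then reached before a given node $v$ with probability at least $2^{-\deg v}$, provided some route to the target avoids $v$. He also shows that this is the best possible guarantee in terms of the maximum degree. Our Lemma~\ref{lem:dfs} restates these ideas in the form we need, and we claim no novelty for it. Summed over the nodes, Petru\v{c}e\c{n}a's bound saves a constant fraction of the search for a nearby object when the average degree is bounded. This guarantee decays exponentially with the average degree, and Theorem~\ref{th:main} removes that dependence.

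Using a random sample to discard redundant links is the idea behind the sampling lemma of \citet{KKT}. Clustering around sampled nodes is used for spanners by \citet{BS}, and locally computable sparse subgraphs are studied by \citet{LRR}. Our reduction is in the same spirit. It must meet one further requirement: the seeker has to decide whether a link is kept without visiting its far end.

\section{Preliminaries}

\paragraph{Graphs.} Graphs are finite, simple and undirected. We write $G[X]$ for the subgraph induced by $X$, $\dist(u,v)$ for distance, and $B(v,j)$ for the set of nodes within distance $j$ of $v$. A \emph{trail} is a walk that repeats no link. A \emph{bridge} is a link that lies on no cycle. The \emph{cycle rank} of a graph is the number of links, minus the number of nodes, plus the number of components.

A \emph{block} is a bridge or a maximal $2$-connected subgraph. The number of blocks containing $v$ equals the number of components of $G-v$ adjacent to $v$. The bipartite incidence graph of nodes and blocks is a forest, with one tree for each component of $G$.

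A \emph{$(u,t)$-join} is a set of links whose nodes of odd degree are exactly $u$ and $t$, or none if $u=t$. In a connected graph of cycle rank $\mu$, the $(u,t)$-joins form a coset of the cycle space over $\mathbb{F}_2$, so there are $2^{\mu}$ of them.

\paragraph{Random sets.} Let $R$ contain each element of a finite set independently with probability $p$. For any real function $\phi$, differentiating a multilinear polynomial gives the Margulis--Russo formula
\begin{equation}\label{eq:russo}
\frac{d}{dp}\,\Ex_p\,\phi(R)=\sum_v \Ex_p\bigl[\phi(R\cup\{v\})-\phi(R\setminus\{v\})\bigr].
\end{equation}

\section{The model}

We use the model of \citet{BDD}. There is a set $V$ of $n$ nodes with a source $s$. The hider chooses a connected graph $G$ on $V$ with at most $b=n-1+k$ links, and a node $h$. We write $k=\infty$ when there is no budget.

The seeker starts with $s$ visited. At every moment he sees all links incident to visited nodes, together with the names of their ends. The unvisited nodes that he sees form the \emph{frontier}. In each step he visits one frontier node. Let $T$ be the number of steps until $h$ is visited. Equivalently, $T$ is the number of nodes, including $s$, visited before $h$. The seeker's payoff is $-T$. The hider's payoff is $A(\dist(s,h))\,T$, where the benefit function $A$ is non-negative and non-increasing. The players choose their strategies simultaneously and may randomize.

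An important case is the threshold benefit, equal to $1$ up to a distance $d\in\{1,\dots,n-1\}$ and to $0$ beyond it. It leads to the finite zero-sum game in which the hider must have $\dist(s,h)\le d$ and maximizes $\Ex T$. We denote its value by $\val(n,d,k)$. \citet[Lemmas 1 and 2]{BDD} show that
\begin{equation}\label{eq:tree}
\val(n,d,0)=\frac{n+d-1}{2}.
\end{equation}
The hider attains this with a \emph{palm tree}, a line from $s$ ending in a star, by hiding at a uniformly random leaf at distance $d$.

\section{The analysis}

\subsection{A fair depth first search}

All our seeking strategies are built on the following procedure, which we call the \emph{fair DFS}. It runs on a connected graph $H$ from a root $r$. The nodes have a fixed order, and each link carries an independent fair coin. The procedure keeps a working graph $F$, initially $H$, and calls $\Search(r)$.

\begin{quote}
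$\Search(u)$: \emph{Enter} $u$. If $u$ has no link in $F$, return. Otherwise let $w$ be the first neighbour of $u$ in $F$ and delete $uw$ from $F$. Then run both $\Search(u)$ and $\Search(w)$, in the order given by the coin of $uw$.
\end{quote}

By induction on the number of links, $\Search(u)$ enters exactly the nodes of the component of $u$ in the current graph $F$, and deletes exactly its links. The procedure needs to know only the neighbours of nodes that it has entered.

Fix a target $t$. We follow the nested calls that lead to the first entry of $t$. Each is described by a pair $(F_i,u_i)$, where $u_i$ is the argument of the call and $F_i\ni t$ is its current component. Start with $(F_0,u_0)=(H,r)$ and stop when $u_i=t$. If $u_i\ne t$, the call deletes a link $e=u_iw$, and there are two cases.
\begin{itemize}
\item If $e$ is not a bridge of $F_i$, then $F_{i+1}=F_i-e$, and $u_{i+1}$ is the argument of the first subcall. It is $u_i$ or $w$ with equal probability.
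\item If $e$ is a bridge of $F_i$, then $F_{i+1}$ is the side of $F_i-e$ containing $t$, and $u_{i+1}$ is the end of $e$ on that side. We say that the other side is \emph{cut off}.
\end{itemize}
After consecutive repetitions are dropped, $u_0,u_1,\dots$ is a trail from $r$ to $t$. We call it the \emph{track}.

\begin{lemma}[cf.\ \citealp{GP,Pet}]\label{lem:dfs}
The fair DFS has the following properties.
\begin{itemize}
\item[(a)] Conditionally on the track, each node off the track is entered before $t$ with probability at most $1/2$.
\item[(b)] Each link of the track lies on a cycle of $H$ or on every path from $r$ to $t$.
\item[(c)] Suppose some path from $r$ to $t$ avoids $v$. Then $t$ is entered before $v$ with probability at least $2^{-\deg_H v}$. If $H$ has at most one cycle, this probability is at least $1/4$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A node off the track is entered before $t$ only if it is cut off at some step and the coin of that step puts its side first. The sequence $(F_i,u_i)$ is generated without looking at the coins of the bridge steps. These coins are therefore still fair given the whole sequence.

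(b) A trail crosses a bridge at most once, so any bridge of $H$ on the track separates $r$ from $t$.

(c) Call a join \emph{good} if it has no link at $v$. We claim that, starting from any pair $(F,u)$ with $u\ne v$, the track avoids $v$ with probability at least the fraction of $(u,t)$-joins of $F$ that are good. This is clear if $u=t$. Otherwise let $e=uw$ be the deleted link, and use induction on the number of links.

If $e$ is not a bridge, half of the joins omit $e$, and these are the $(u,t)$-joins of $F-e$. The other half are the $(w,t)$-joins of $F-e$ with $e$ added. If $e$ is a bridge, then either every join contains $e$ and the track moves to $w$, or no join contains $e$ and the track stays at $u$. In both bridge cases a uniformly random join restricts to a uniformly random join of the next pair. So the track moves as if it followed a uniformly random join, crossing $e$ exactly when the join contains $e$. A move to $v$ corresponds only to joins that are not good, and restrictions of good joins are good. The claim follows.

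Now consider the $(r,t)$-joins of $H$. Restriction to the links at $v$ is an affine map, so it takes each of its values equally often. The values are sets of even size, so there are at most $2^{\deg_H v-1}$ of them. The path avoiding $v$ gives the empty set. Hence at least a fraction $2^{1-\deg_H v}$ of the joins is good. If $H$ has at most one cycle, there are at most two joins, so at least half are good. Part (a) completes the proof.
\end{proof}

\subsection{No budget}

We first illustrate what goes wrong in dense networks.

\begin{example}
Let $s$ belong to a clique on $n-1$ nodes and let $h$ be a leaf attached to $s$. The ordinary randomized depth first search, which is optimal on trees, visits $h$ last with probability $(n-2)/(n-1)$. For the fair DFS, Lemma~\ref{lem:dfs}(c) promises only an exponentially small saving. Yet one visit inside the clique shows that the other clique nodes are connected through the visited node, so the links among them are not needed.
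\end{example}

We turn this observation into a strategy. Let $R\subseteq V$. Call the nodes of $R$ \emph{open}, the other nodes \emph{closed}, and the components of $G[R]$ \emph{clusters}. The \emph{reduced network} $G_R$ has one node for each cluster and one for each closed node. It has two kinds of links.
\begin{itemize}
\item A closed node is linked to each cluster in which it has a neighbour.
\item Two closed nodes are linked if they are adjacent in $G$ and no cluster is adjacent to both.
\end{itemize}
Every path of $G$ gives a walk in $G_R$ with the same closed nodes, because an omitted link between closed nodes can be replaced by a detour through a cluster. In particular $G_R$ is connected when $G$ is. We order its nodes by identifying each cluster with its first member.

Let
\[
Z=\int_0^{4/5}\frac{dp}{(1-p)(2-p)^2}=\ln 3-\frac13=0.7652\ldots
\]
The \emph{cluster search} $\sigma^{\star}$ is the following mixed strategy.
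\begin{enumerate}
\item Draw $p\in[0,4/5]$ with density $1/\bigl(Z(1-p)(2-p)^2\bigr)$. Declare each node of $V$ open independently with probability $p$.
\item Run the fair DFS on $G_R$ from the node that represents $s$. Visit a closed node when the fair DFS first enters it.
\item At the start, and after each visit to a closed node, keep visiting open frontier nodes until none is left.
\end{enumerate}

The seeker can do this without knowing $G$. By rule~3, every cluster that contains $s$ or is adjacent to a visited closed node is visited completely, so its whole neighbourhood is known. When the fair DFS enters a cluster, that cluster has therefore been visited, and its links in $G_R$ are known. When it first enters a closed node $v\ne s$, that node is on the frontier. After visiting $v$ and applying rule~3, the seeker knows every cluster adjacent to $v$ and every node adjacent to such a cluster. This determines the links of $v$ in $G_R$, and no other closed node has been visited to find them.

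\begin{theorem}\label{th:main}
For every connected network $G$ on $n$ nodes and every node $h$ at distance $\ell$ from $s$, the cluster search satisfies
\[
\Ex T\le 0.92\,n+\frac{\ell}{4}
\qquad\text{and}\qquad
\Ex T\le \ell+0.99\,(n-1-\ell).
\]
\end{theorem}

The proof rests on a bound for the degrees in the reduced network. Let $D_v$ be the degree of $v$ in $G_{R\setminus\{v\}}$, which is its degree in $G_R$ if it is closed. Note that $D_v$ does not depend on whether $v\in R$. Put $D(p)=\sum_v\Ex_p D_v$. For a particular $p$ this can be as large as the sum of the degrees of $G$, but it cannot be large for many values of $p$.

\begin{lemma}\label{lem:sparse}
For every graph $G$ on $m$ nodes, connected or not, and every $a\in(0,1]$,
\[
\int_0^a\frac{D(p)}{(2-p)^2}\,dp\le\frac{m}{2-a}.
\]
\end{lemma}

\begin{proof}
Let $c_v$ be the number of components of $G[R\setminus\{v\}]$ adjacent to $v$, and let $c(p)=\sum_v\Ex_p c_v$. Call a link $uv$ \emph{essential} if no component of $G[R\setminus\{u,v\}]$ is adjacent to both $u$ and $v$. This event is independent of the states of $u$ and $v$. Let $\beta(p)$ be the expected number of essential links. The degree $D_v$ is $c_v$ plus the number of essential links from $v$ to closed nodes. Hence
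\begin{equation}\label{eq:D}
D=c+2(1-p)\beta .
\end{equation}

Let $\kappa(p)$ be the expected number of clusters. Opening $v$ changes the number of clusters by $1-c_v$, so \eqref{eq:russo} gives $\kappa'=m-c$. Define
\[
g(p)=m-\frac{\kappa(p)}{p}.
\]
This is a polynomial, since $\kappa(0)=0$. It satisfies $g\le m$ on $[0,1]$ and $g(0)=m-\kappa'(0)=c(0)=0$. Differentiating $pg=pm-\kappa$ gives
\begin{equation}\label{eq:c}
c=g+pg'.
\end{equation}

An open node $v$ lies in exactly $c_v$ blocks of $G[R]$. Counting the links of the incidence forest of nodes and blocks of $G[R]$, we get
\[
\sum_{v\in R}c_v=|R|+\#\{\text{blocks}\}-\#\{\text{clusters}\}.
\]
An essential link with both ends open is a bridge of $G[R]$, and hence a block. Taking expectations,
\[
pc\ge pm+p^2\beta-\kappa=pg+p^2\beta .
\]
With \eqref{eq:c} this gives $\beta\le g'$. Substituting into \eqref{eq:D},
\[
\frac{D}{(2-p)^2}\le\frac{g+(2-p)g'}{(2-p)^2}=\left(\frac{g}{2-p}\right)'.
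\]
Integrate from $0$ to $a$, using $g(0)=0$ and $g(a)\le m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $P$ be a shortest path from $s$ to $h$, and let $m=n-1-\ell$ be the number of nodes off $P$. Fix $R$ and let $t$ be the node of $G_R$ that represents $h$. For each closed node $v\notin P$, the path $P$ gives a walk in $G_R$ from the root to $t$ that avoids $v$. By Lemma~\ref{lem:dfs}(c), $t$ is entered before $v$ with probability at least $2^{-D_v}$. In that event $h$ is visited before $v$. A node is closed with probability $1-p$, independently of $D_v$, and exactly $n-1-T$ nodes are visited after $h$. Therefore
\begin{equation}\label{eq:gain}
n-1-\Ex T\ge\frac1Z\int_0^{4/5}\frac{1}{(2-p)^2}\sum_{v\notin P}\Ex_p\,2^{-D_v}\,dp .
\end{equation}

We have $2^{-j}\ge(4-j)/8$ for every integer $j\ge0$, and $\int_0^{4/5}(2-p)^{-2}\,dp=1/3$. Lemma~\ref{lem:sparse}, applied to $G$ with $a=4/5$, now gives
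\[
n-1-\Ex T\ge\frac{1}{8Z}\left(\frac{4m}{3}-\frac{5n}{6}\right)=\frac{n}{16Z}-\frac{\ell+1}{6Z}.
\]
Since $1/(16Z)>0.08$ and $1/(6Z)<1/4$, the first bound follows.

For the second bound, define $D'_v$ like $D_v$, but in the graph $G'=G[V\setminus P]$ with open set $R\setminus P$. We claim that $D_v\le D'_v+3$ for $v\notin P$. We may assume that $v$ is closed. As $P$ is a shortest path, $v$ has at most three neighbours on it, and these account for at most three links of $v$ in $G_R$. Every other cluster adjacent to $v$ contains a cluster of $G'$ adjacent to $v$. A link from $v$ to a closed node off $P$ that is kept in the reduction of $G$ is also kept in the reduction of $G'$, because each cluster of $G'$ lies in a cluster of $G$. This proves the claim. Using it in \eqref{eq:gain} and applying Lemma~\ref{lem:sparse} to $G'$,
\[
n-1-\Ex T\ge\frac18\cdot\frac{1}{8Z}\left(\frac{4m}{3}-\frac{5m}{6}\right)=\frac{m}{128Z}\ge\frac{m}{100}. \qedhere
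\]
\end{proof}

Together with \eqref{eq:tree}, the theorem determines up to a constant factor how many nodes an optimal seeker leaves unvisited. For all $n$, $d$ and $k$, including $k=\infty$,
\[
\frac{n-1-d}{100}\le n-1-\val(n,d,k)\le\frac{n-1-d}{2}.
\]
Since $\sigma^\star$ does not use $d$, it also applies to general benefit functions.

\begin{corollary}\label{cor:nash}
Fix any budget $0\le k\le\infty$ and any benefit function $A$.
\begin{itemize}
\item[(a)] In every Nash equilibrium, $\Ex T\le0.92\,n+\frac14\Ex\,\dist(s,h)$.
\item[(b)] Suppose that $A(\ell)\bigl(\ell+0.99(n-1-\ell)\bigr)\le A(n-1)(n-1)$ for $0\le\ell\le n-1$. Then hiding at the far end of a line that starts at $s$ and contains all nodes forms a Nash equilibrium with $\sigma^\star$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), the seeker can deviate to $\sigma^\star$. For (b), every seeking strategy takes $n-1$ steps on the line, and Theorem~\ref{th:main} rules out a profitable deviation by the hider.
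\end{proof}

The condition in (b) holds, for example, for $A(\ell)=1-\lambda\ell/(n-1)$ with $0\le\lambda\le1/101$.

\subsection{Budget $b=n-1+k$}

We now ask how many links the hider needs in order to improve substantially on a tree. Let
\[
m=\min\left\{k,\ \left\lfloor\frac{n}{d+1}\right\rfloor-1\right\},
\]
and write $n-1-m(d+1)=jd+\rho$ with $j\ge1$ and $0\le\rho<d$. A \emph{windmill} has $m$ cycles through $s$, each with $d+1$ further nodes, and $j$ lines starting at $s$, each with $d$ further nodes. These parts share only $s$. The object is at the end of one line, and the remaining $\rho$ nodes are leaves attached to $h$. The hider names the nodes other than $s$ uniformly at random. The windmill has $n-1+m$ links, and $\dist(s,h)=d$.

\begin{theorem}\label{th:budget}
For $1\le d\le n-1$ and $0\le k\le\infty$, with $m$ as above,
\[
\frac n2+\frac{(d-3)\,m}{6}\ \le\ \val(n,d,k)\ \le\ \frac{n+d-1}{2}+\sqrt{kdn}.
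\]
\end{theorem}

The lower bound comes from the next lemma. It allows the seeker to switch freely between unfinished cycles and lines.

\begin{lemma}\label{lem:windmill}
Against the windmill, every seeking strategy has $\Ex T\ge d+\frac23md+\frac12(j-1)d$.
\end{lemma}

\begin{proof}
Fix a pure seeking strategy. Call the $2m+j$ neighbours of $s$ \emph{gates}. The play has the same distribution if we generate it as follows. Take a uniformly random list of the names and give the first $2m+j$ of them to the gates. Choose a uniformly random \emph{pattern}, which says which pairs of gates form cycles and which remaining gate leads to $h$. Give every other node the next unused name when it first appears on the frontier. We condition on the list. Let $x_i$ be the number of nodes visited so far along the path that starts at gate $i$.

If $m\ge1$, select one cycle uniformly at random. Condition on the unordered triple formed by its two gates and the gate of $h$, say $\{1,2,3\}$, and on the pattern of the other gates. Three equally likely patterns $\pi_1,\pi_2,\pi_3$ remain, where in $\pi_i$ gate $i$ leads to $h$. Call a pattern \emph{lucky} if $h$ is visited before $d$ nodes of the selected cycle, not counting $s$, have been visited.

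We claim that $\pi_1$ and $\pi_2$ are not both lucky. They give the same observations as long as $x_1+x_3<d$ and $x_2+x_3<d$, because the three paths then end in distinct frontier nodes. So the two plays agree up to and including the first step after which one of these sums equals $d$. Say that $x_1+x_3=d$. That step did not increase $x_2$, so $x_2<d$. Under $\pi_2$ the seeker has now visited $d$ nodes of the cycle and has not visited $h$. This proves the claim. The same argument applies to the other pairs, so at most one pattern is lucky. Hence the cycles contribute at least $\frac23md$ to $\Ex T$.

If $j\ge2$, select uniformly one of the lines without the object, and condition in the same way on the pair formed by its gate and the gate of $h$. The two plays agree until one of the two lines is finished. In one of them, the finished line is the one without the object. These lines therefore contribute at least $\frac12(j-1)d$. Finally, the $d$ nodes that precede $h$ on its path from $s$ are always visited before $h$.
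\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:budget}]
Substituting $jd=n-1-m(d+1)-\rho$ in Lemma~\ref{lem:windmill} gives
\[
\val(n,d,k)\ge\frac{n+d-1-\rho}{2}+\frac{(d-3)m}{6},
\]
and $\rho\le d-1$. This is the lower bound.

The upper bound is \eqref{eq:tree} if $k=0$ and is trivial if $k\ge dn$. Otherwise put $q=\sqrt{k/(dn)}$. The seeker discards each link independently with probability $q$, leaving a spanning subgraph $G_q$. He runs the fair DFS on the component of $s$ in $G_q$, and then visits the remaining nodes in any feasible order.

Let $Y$ be the number of links on cycles of $G_q$. We bound it by a sampling argument like that of \citet{KKT}. Let $\mu(q)$ be the expected cycle rank of $G_q$. Let $y(q)$ be the expected number of links $uv$ of $G$ whose ends are connected in $G_q-uv$. By \eqref{eq:russo}, $\mu'=-y$. The function $y$ is non-increasing, so $q\,y(q)\le\mu(0)-\mu(q)\le k$. Hence $\Ex Y=(1-q)y(q)\le k/q$.

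Fix a shortest path $P$ from $s$ to $h$. If $P$ survives in $G_q$, then by Lemma~\ref{lem:dfs}(b) the track has at most $d+Y$ links, and so at most $d+Y$ nodes other than $h$. Lemma~\ref{lem:dfs}(a) then gives $\Ex[T\mid G_q]\le(n-1+d+Y)/2$. The path fails to survive with probability at most $dq$, and always $T\le n-1$. Therefore
\[
\Ex T\le\frac{n+d-1}{2}+\frac{k}{2q}+\frac{dqn}{2}=\frac{n+d-1}{2}+\sqrt{kdn}. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $n\to\infty$, and let $d$ and $k$ depend on $n$, with $4\le d=o(n)$.
\begin{itemize}
\item[(a)] $\val(n,d,k)=(1/2+o(1))n$ if and only if $kd=o(n)$. In that case the palm tree is optimal up to $o(n)$.
\item[(b)] If $d\to\infty$ and $n/d\le k\le\infty$, then $(2/3-o(1))n\le\val(n,d,k)\le(0.92+o(1))n$.
\end{itemize}
\end{corollary}

\begin{proof}
If $kd=o(n)$, use \eqref{eq:tree} and the upper bound of Theorem~\ref{th:budget}. Conversely, for $d\ge4$ its lower bound gives $\val(n,d,k)-n/2\ge\min\{kd/24,\ n/30-d/3\}$. This proves (a). In (b) we have $m\ge n/(d+1)-2$, so $\val(n,d,k)\ge\frac{2d}{3(d+1)}n-\frac d3$. The upper bound is Theorem~\ref{th:main}.
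\end{proof}

\subsection{Budget $b=n$}

For one cycle, Theorem~\ref{th:budget} already lowers the leading constant from $9/16$ to $1/2$. Its error term still grows with $n$, because a discarded link may lie on the path to the object. To remove this error, the seeker cuts the network only at nodes that he has verified to be far from the source.

Put $M=36d$ and $q=1/(16M)$. Let $W(v)$ be the largest ball $B(v,j)$ with $0\le j\le d$ that has at most $M$ nodes. Call $v$ \emph{remote} if $|B(v,d)|\le M$ and $s\notin B(v,d)$. To \emph{probe} a visited node $v$ is to visit $W(v)$ layer by layer. This is feasible because each layer is seen before it is visited. A probe reveals whether $v$ is remote.

If $G$ has a cycle, a \emph{far branch} is a component of $G$ minus the cycle that does not contain $s$ and is attached to a cycle node at distance more than $d$ from $s$. Far branches do not contain $h$. Once the whole cycle has been visited, the seeker knows the distances of its nodes from $s$, since there is no other cycle. He can then recognize the links that lead into far branches.

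The \emph{probing search} marks each node independently with probability $q$ and runs the fair DFS from $s$ with two changes.
\begin{itemize}
\item[(R1)] A marked node is probed when it is first entered. A marked remote node is \emph{blocked}, which means that every call at it returns at once.
\item[(R2)] Once all nodes of a cycle have been visited, every call that would cross from the cycle into a far branch is omitted.
\end{itemize}
Any nodes left at the end are visited in an arbitrary feasible order.

\begin{theorem}\label{th:one}
If a connected network $G$ has at most one cycle and $\dist(s,h)\le d$, then the probing search has $\Ex T\le n/2+400d^2$. Consequently
\[
\frac{n+d-1}{2}\le\val(n,d,1)\le\frac n2+400d^2 .
\]
\end{theorem}

The proof is in the Appendix. The two rules handle complementary situations. If few nodes hang from a long cycle, then many of its nodes are remote, and (R1) is likely to cut it. If many nodes hang from it, then the visits saved by (R2) pay for walking along it.

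\section{Conclusions}

Extra links help the hider, but their effect is limited. When the object must stay within distance $d$, with $4\le d=o(n)$, the hider needs on the order of $n/d$ extra links to raise the leading constant above $1/2$. For large $d$, that many links raise it to nearly $2/3$ or more. No number of links raises it above $0.92$, and the seeker secures this without knowing the hider's budget or preferences.

The main open problem is the exact constant without a budget. We know of no hiding strategy that beats the windmill asymptotically for large $d$, and it is natural to ask whether $\val(n,d,\infty)/n$ tends to $2/3$ when first $n$ and then $d$ tend to infinity. Two smaller questions also remain. Can $\sqrt{kdn}$ in Theorem~\ref{th:budget} be replaced by $O(kd)$, which would match the order of the lower bound? Does Theorem~\ref{th:main} have an analogue for directed networks? Our proofs rely throughout on links being undirected.

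\appendix
\section*{Appendix: the bound for $b=n$}

\begin{proof}[Proof of Theorem~\ref{th:one}]
Fix the marks for now. Replace each blocked node by one leaf on each of its links, and let $G'$ be the component of $s$ in the resulting graph. Without (R2), the calls of the probing search are those of the fair DFS on $G'$. Rule (R2) removes calls inside far branches and leaves the order of all other calls unchanged. Thus Lemma~\ref{lem:dfs}, applied to $G'$ with target $h$, gives upper bounds on the probability that a node is entered before $h$. Nodes within distance $d$ of $s$ are never blocked, so $G'$ contains a fixed shortest path $P$ of $G$ from $s$ to $h$.

Call a node \emph{early} if it is visited, by being entered or during a probe, before $h$ is entered. Then $T$ is at most the number of early nodes. We use the following property of probes:
\begin{equation}\label{eq:W}
\text{if $x\in W(v)$ and $w$ lies on a shortest path from $v$ to $x$, then $x\in W(w)$.}
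\end{equation}
Indeed, $B(w,\dist(w,x))$ has radius at most $d$ and is contained in $W(v)$, so it has at most $M$ nodes.

If $G$ has a cycle that meets $P$, let $K$ be its node set and let $Q$ be the union of the far branches. Otherwise let $K=Q=\varnothing$. At most $2d+1$ nodes of $K$ are within distance $d$ of $s$. Let $N$ consist of these nodes and the nodes of $P$, so that $|N|\le3d+1$. The other nodes of $K$ form an arc $K_{\mathrm{far}}$, possibly empty, with $L$ nodes. Let $N^+$ be $N$ together with the first and last blocked nodes of this arc, if there are any. Put
\[
X=\bigcup_{w\in N^+}W(w),\qquad\text{so that}\qquad N^+\subseteq X,\quad |X|\le(3d+3)M .
\]
Suppose that $x\notin X$ lies in a component $C$ of $G-N^+$ and is visited during the probe of $v$. By \eqref{eq:W}, a shortest path from $v$ to $x$ avoids $N^+$, so $v\in C$. Hence a node of $C\setminus X$ can be early only if some node of $C$ is entered before $h$.

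Let $I$ be the event that $L\ge1$ and no node of $K$ is blocked.

\paragraph{Case 1: $I$ does not occur.} The track lies in $N$. This follows from Lemma~\ref{lem:dfs}(b), because either no cycle of $G'$ meets $P$, or the cycle lies in $N$. Each component $C$ of $G-N^+$ is joined to unblocked nodes outside $C$ by at most one link. The search can first enter $C$ only along this link, whose end in $C$ is off the track. By Lemma~\ref{lem:dfs}(a), each node outside $X$ is early with probability at most $1/2$. So, for any marks in this case, the conditional expectation of $T$ is at most $n/2+(3d+3)M$.

\paragraph{Case 2: $I$ occurs.} Now $N^+=N$, and the track lies in $N\cup K$. One component of $G-N$ is $C_0=K_{\mathrm{far}}\cup Q$. Every other component is attached to $N$ by a single link, so its nodes outside $X$ are early with probability at most $1/2$, as in Case~1. By Lemma~\ref{lem:dfs}(c), each $w\in K_{\mathrm{far}}$ is entered before $h$ with probability at most $3/4$.

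We claim that a far branch, attached to $w$ by a link $wy$, is entered before $h$ with probability at most $3/8$. After the first link of the cycle is deleted, its remaining links form a path, and the search proceeds along this path from one end. Condition on the play up to the first entry of $w$, and suppose that $h$ has not been entered. If $w$ is last on the path, then the whole cycle has been visited, and (R2) omits the branch. Otherwise let $w'$ be the next node on the path. Both $ww'$ and $wy$ are still in the working graph. The coin of whichever is deleted first decides whether $\Search(y)$ is due before $\Search(w')$ starts or after it returns. In the second event the whole cycle has been visited by then, and (R2) omits the branch. That event has conditional probability $1/2$, which proves the claim.

Any other early node of $C_0\setminus X$ is visited during the probe of a marked node of $C_0$. Conditioning on $I$ only forces certain nodes to be unmarked. The conditional expected number of these visits is therefore at most $qM|C_0|=(L+|Q|)/16$. Altogether,
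\begin{align*}
\Ex[T\mid I]&\le(3d+3)M+\frac{n-L-|Q|}{2}+\frac{3L}{4}+\frac{3|Q|}{8}+\frac{L+|Q|}{16}\\
&=\frac n2+(3d+3)M+\frac{5L-|Q|}{16}.
\end{align*}

\paragraph{Combining the cases.} If $|Q|\ge5L$, both cases give $\Ex T\le n/2+(3d+3)M$, which suffices. Suppose that $|Q|<5L$, and let $\nu$ be the number of remote nodes of $K$. Consider the nodes $v$ of the arc $K_{\mathrm{far}}$ other than its first $d$ and last $d$ nodes. For each of them $B(v,d)\subseteq C_0$. A node of $C_0$ is within distance $d$ of at most $2d+1\le3d$ nodes of $K$. So the sizes of these balls sum to at most $3d\,|C_0|\le18dL$, and at most $L/2$ of the balls have more than $M=36d$ nodes. The centres of the other balls are remote. Hence $\nu\ge L/2-2d$, and
\[
L\,\Prob(I)\le(2\nu+4d)(1-q)^{\nu}\le\frac1q+4d=16M+4d,
\]
where we used $\nu(1-q)^\nu\le1/(eq)$. It follows that
\[
\Ex T\le\frac n2+(3d+3)M+\frac5{16}(16M+4d)\le\frac n2+108d^2+290d\le\frac n2+400d^2 .
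\]
The lower bound on $\val(n,d,1)$ follows from \eqref{eq:tree}.
\end{proof}

\end{document}
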